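# Higher-Order Variational Meta-Learning: Fast Rates for Learned Priors via One Latent Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes meta-learning fits a prior to $T$ related tasks. For exact Gibbs posteriors this costs only $O(1/T)$, because Bernstein's condition holds automatically across tasks. Riou, Alquier and Chérief-Abdellatif, who proved this, asked for which variational families their guarantee survives. We answer the question by treating inference procedures, together with their bounds, as inputs to higher-order programs. The oracle inequality survives for every family, up to constant factors. Bernstein's condition does not: among compact families of positive continuous densities, it holds in all environments and at all temperatures exactly when the family is convex. For any other such family, every meta-learner can be forced to miss the optimal bound by $\Omega(1/\sqrt T)$, and the same is true of Gaussians. A higher-order program with one latent bit removes this obstruction for any inference procedure, with leading constant one. We determine the optimal dependence on the number of latent states. Finally, we show that the extra bit is necessary: matching the best $k$-state program with $k'$ states has minimax exponent $1/2$ for $k'=k$, $2/3$ for $k<k'<2k$, and $1$ for $k'\ge2k$.

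## 1 Introduction

PAC-Bayes theory gives a natural objective for meta-learning: choose the prior whose bound is smallest on average over tasks [2,16]. Standard analyses pay $O(1/\sqrt T)$ for learning this prior from $T$ tasks. Faster bounds are available when the empirical risk is small [8,23], or when a Bernstein condition is imposed across tasks, as in [13]. Riou, Alquier and Chérief-Abdellatif [18] showed that no such assumption is needed if each task uses the exact Gibbs posterior. Bernstein's condition then always holds at the meta level, and the cost falls to $O(1/T)$. Gibbs posteriors are rarely tractable, however, and are usually replaced by variational approximations [1,2]. The proof in [18] depends on the closed form of the Gibbs free energy, and its authors leave open under what conditions on the variational family the result extends.

We approach this question through the higher-order generalization bounds of Warrell and Gerstein [22]. In their framework, a bound is a program that another program may return, subject to independence conditions on the inputs. The divergence of a latent-variable posterior is controlled by an auxiliary distribution over its latent variable. They use these devices to build training objectives, and do not study optimal rates. We use them to combine several runs of an arbitrary inference procedure into one run with its own bound. This operation turns out to be what Bernstein's condition depends on: under a regularity assumption, the condition holds precisely when the variational family is closed under it (Theorem 3). Other families keep a constant-factor guarantee (Theorem 1), and recover a sharp one once the operation is allowed (Theorem 2).

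We then find how large the latent space must be (Theorems 4 and 5). The closest results come from aggregation theory. Progressive mixtures attain fast rates by combining an entire dictionary [6], and star estimators do so by combining two elements [3,20]. Two probes similarly give constant regret in online learning [5]. To our knowledge, the optimal interpolation between these cases and the intermediate exponent $2/3$ are new. Theorem 3 is related to lower bounds for non-convex hypothesis classes [11,14]. Here, though, the learner may output any prior at all, and the non-convexity lies inside the loss.

Section 2 fixes notation. Section 3 defines the higher-order bound and answers the question of [18]. Section 4 treats Gaussian posteriors and the size of the latent space. Auxiliary proofs are in the appendices.

## 2 Preliminaries: Tasks and Inference Programs

We identify an example with its loss function $z:\Theta\to[0,1]$. A *task* $P$ is a distribution over examples, and an *environment* $Q$ is a distribution over tasks. A meta-learner receives independent samples $S_1,\dots,S_T$, each containing $n$ independent examples from a fresh task. We write $R_P$ and $R_S$ for the true and empirical risks, extended linearly to distributions on $\Theta$, and $R_P^*=\inf_\theta R_P(\theta)$.

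Fix $\lambda\in[1,n]$. All maps are assumed measurable. *Change of measure* refers to the inequality $\mathbb E_\rho g\le \mathrm{KL}(\rho,\pi)+\log\mathbb E_\pi e^g$.

**Inference programs.** An inference program takes a prior $\pi$ and a sample $S$. It returns a posterior $\rho_{\pi,S}$ and a value $F_\pi(S)$ such that

$$F_\pi(S)\ \ge\ R_S(\rho_{\pi,S})+\frac{\mathrm{KL}(\rho_{\pi,S},\pi)}\lambda\ \ge\ -\frac1\lambda\log\mathbb E_{\theta\sim\pi}e^{-\lambda R_S(\theta)}.\tag{1}$$

The second inequality is automatic, and is tight for the Gibbs posterior. *Variational inference over a family* $\mathcal F$ has the value

$$F_\pi(S)=\inf_{\rho\in\mathcal F}\{R_S(\rho)+\mathrm{KL}(\rho,\pi)/\lambda\}.$$

Eq. 1 also covers inexact optimizers and upper bounds on the divergence.

The meta-learning objective is $\mathcal E(\pi)=\mathbb E F_\pi(S)$, with $S$ drawn from a fresh task. Our upper bounds use a hyper-prior $\Lambda$ on *candidate* priors satisfying $F_\pi\le1$. For variational inference this holds whenever $\pi\in\mathcal F$. Any other finite bound on $F_\pi$ changes only the constants.

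**From the objective to the risk.** As in [18], we consider two regimes.

* In general, set $a=1$, $\epsilon_n=\lambda/(8n)$ and $b=R_P^*-\epsilon_n$.
* Suppose each task has a risk minimizer $\theta_P$ with $\mathbb E_P(z(\theta)-z(\theta_P))^2\le\kappa(R_P(\theta)-R_P^*)$ for all $\theta$, and that $\lambda\le n/(2\kappa)$. We may then set $a=1/2$, $\epsilon_n=0$ and $b=R_S(\theta_P)$.

In both regimes, every $P$ and $\theta$ satisfy (see Appendix A)

$$\mathbb E_S\exp\big(\lambda[a(R_P(\theta)-R_P^*)-R_S(\theta)+b]\big)\le1.\tag{2}$$

Change of measure and Jensen's inequality give

$$a\,\mathbb E[R_P(\rho_{\pi,S})-R_P^*]\ \le\ B(\pi):=\mathcal E(\pi)-\mathbb ER_P^*+\epsilon_n .\tag{3}$$

Thus $B(\pi)$ is the certified excess risk of $\pi$, and it differs from $\mathcal E(\pi)$ by a constant.

We use two standard facts, also proved in Appendix A. The first derives Bernstein's condition from the central condition [7]. The second is a form of Le Cam's method.

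**Lemma 1.** *If $X\le x_0$ with $x_0>0$, and $\mathbb Ee^{-\lambda X}\le1$, then $\mathbb EX^2\le(x_0+2/\lambda)\mathbb EX$.*

**Lemma 2.** *Let $h$ be a function of the task with $|h|\le1$ and $\mathbb E_Qh=0$. Set $\epsilon=1/(3\sqrt T)$ and $Q_\pm=(1\pm\epsilon h)Q$, with objectives $\mathcal E_\pm$. The output laws of any meta-learner under $Q_+$ and $Q_-$ are within total variation $1/2$. Suppose further that, with infima over all priors,*

$$\inf\mathcal E_++\inf\mathcal E_-\le2\inf\mathcal E-\epsilon v.$$

*Then every meta-learner has expected excess objective at least $v/(12\sqrt T)$ under $Q_+$ or $Q_-$.*

## 3 Higher-order Variational Bounds

We now define the operation on inference programs that underlies our results.

**Definition 1** (Higher-order Variational Bound). *Take an inference program, priors $\pi_1,\dots,\pi_k$ and probability weights $p$, all independent of the new task and its sample $S$. The associated $k$-state program runs inference from each prior. It then draws a latent state $j$ with probability $q_j\propto p_je^{-\lambda F_{\pi_j}(S)}$, and samples from $\rho_{\pi_j,S}$. Its value is*

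$$F^{\rm ho}_{p,\pi_{1:k}}(S)=-\frac1\lambda\log\sum_jp_je^{-\lambda F_{\pi_j}(S)}.\tag{4}$$

This program satisfies Eq. 1, and hence Eq. 3, for the prior $\bar\pi=\sum_jp_j\pi_j$. To see this, write $\rho_j=\rho_{\pi_j,S}$ and $\bar\rho=\sum_jq_j\rho_j$. Discarding the latent state cannot increase the divergence, so

$$\mathrm{KL}(\bar\rho,\bar\pi)\le\mathrm{KL}(q,p)+\sum_jq_j\mathrm{KL}(\rho_j,\pi_j).$$

Consequently,

$$R_S(\bar\rho)+\frac{\mathrm{KL}(\bar\rho,\bar\pi)}\lambda\le\sum_jq_jF_{\pi_j}(S)+\frac{\mathrm{KL}(q,p)}\lambda=F^{\rm ho}_{p,\pi_{1:k}}(S).\tag{5}$$

This is the auxiliary-variable bound of [17,22], where the auxiliary distribution is the conditional law of $j$ given $\theta$ under the prior. Mixtures of variational fits go back to [10], and these weights are used for model selection in [15].

### 3.1 Constant-factor Bounds for Every Family

The question as posed in [18] has a short answer. Instead of comparing with the optimal prior, we compare with the task-level baseline $b$. This avoids the meta-level Bernstein condition altogether.

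**Theorem 1** (Variational Oracle Inequality). *Fix any inference program and any set $\mathcal G$ of hyper-posteriors. Let $\hat\Pi$ minimize*

$$\mathbb E_{\pi\sim\Pi}\frac1T\sum_tF_\pi(S_t)+\frac{8\,\mathrm{KL}(\Pi,\Lambda)}T$$

*over $\mathcal G$. Then*

$$\mathbb E\,\mathbb E_{\pi\sim\hat\Pi}B(\pi)\le2\inf_{\Pi\in\mathcal G}\Big\{\mathbb E_{\pi\sim\Pi}B(\pi)+\frac{8\,\mathrm{KL}(\Pi,\Lambda)}T\Big\}.$$

*Proof.* The variable $X_\pi=F_\pi(S)-b$ lies in $[-1,2]$ and has mean $B(\pi)$. Eqs. 1 and 2 give

$$\mathbb Ee^{-\lambda X_\pi}\le\mathbb E_{\theta\sim\pi}\mathbb Ee^{\lambda(b-R_S(\theta))}\le1.$$

By Lemma 1, $\mathbb EX_\pi^2\le4B(\pi)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{-X_\pi/8}\le e^{-B(\pi)/16}$.

Multiply this inequality over the $T$ tasks and integrate over $\Lambda$. Change of measure and Jensen's inequality yield

$$\mathbb E\,\mathbb E_{\hat\Pi}B(\pi)\le2\,\mathbb E\Big[\mathbb E_{\hat\Pi}\frac1T\sum_tX_{\pi,t}+\frac{8\,\mathrm{KL}(\hat\Pi,\Lambda)}T\Big].$$

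As $b$ does not depend on $\pi$, the hyper-posterior $\hat\Pi$ minimizes the bracket. Replacing it by any fixed $\Pi\in\mathcal G$ proves the claim. $\square$

For variational inference, exchanging the infimum with the expectation over $S$ gives

$$B(\pi)\le\mathbb E_P\inf_{\rho\in\mathcal F}\{R_P(\rho)-R_P^*+\mathrm{KL}(\rho,\pi)/\lambda\}+\epsilon_n.$$

Together with Eq. 3, this extends the excess-risk guarantee of [18] to variational posteriors, up to numerical constants. No structural condition on $\mathcal F$ is needed.

### 3.2 Sharp Bounds from Higher-order Programs

Because of the factor 2, Theorem 1 does not say that the learned bound approaches the best one. We obtain this stronger conclusion from the following meta-learner.

Fix $k\ge2$, and set $\gamma=\min\{\lambda,\log k\}/24$ and $\Pi_1=\Lambda$. At step $t$, let $L_t$ be the mean of Eq. 4 on $S_t$, with uniform weights and $k$ priors drawn independently from $\Pi_t$. Update by

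$$\Pi_{t+1}(d\pi)\ \propto\ \frac{1+e^{\gamma(L_t-F_\pi(S_t))}}2\,\Pi_t(d\pi).\tag{6}$$

The learned program draws $t$ uniformly from $\{1,\dots,T\}$, draws $k$ priors from $\Pi_t$, and runs Definition 1 with uniform weights. Write $\hat{\mathcal E}$ for its expected value on a new task, given the training data. The averaging with 1 in Eq. 6 adapts the shifted losses of [9].

**Theorem 2** (Higher-order Oracle Inequality). *For every inference program and environment, with probability at least $1-\delta$,*

$$\hat{\mathcal E}\le\inf_\Pi\Big\{\mathbb E_{\pi\sim\Pi}\mathcal E(\pi)+\frac{48\,\mathrm{KL}(\Pi,\Lambda)}{T\min\{\lambda,\log k\}}\Big\}+\frac{175\log(1/\delta)}T.$$

*The inequality also holds in expectation, without the last term.*

*Proof.* Appendix B shows that independent copies $X_1,\dots,X_k$ of any $X\in[0,1]$ satisfy

$$\mathbb E\Big[-\frac1\lambda\log\frac1k\sum_je^{-\lambda X_j}\Big]\le-\frac1\gamma\log\mathbb Ee^{-\gamma X}.\tag{7}$$

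Taking $X=F_\pi(S_t)$ with $\pi\sim\Pi_t$ shows that each normalizing constant in Eq. 6 is at most 1. Hence the product of the $T$ update factors has $\Lambda$-mean at most 1.

Fix $\Pi$, and let $r_t=L_t-\mathbb E_\Pi F_\pi(S_t)\in[-1,1]$. The function

$$r\mapsto\log\frac{1+e^{\gamma r}}2=\frac{\gamma r}2+\log\cosh\frac{\gamma r}2$$

is convex. Change of measure and Jensen's inequality therefore give

$$\sum_t\Big(\frac{\gamma r_t}2+\log\cosh\frac{\gamma r_t}2\Big)\le\mathrm{KL}(\Pi,\Lambda).$$

For $|r|\le1$ we have $\log\cosh(\gamma r/2)\ge r^2\log\cosh(\gamma/2)$. Also, since $\gamma\ge(\log2)/24$,

$$\frac2\gamma\log\cosh\frac\gamma2\ge\frac{\min\{\gamma,1\}}5\ge\eta:=\frac1{175}.$$

It follows that

$$\sum_t(r_t+\eta r_t^2)\le2\,\mathrm{KL}(\Pi,\Lambda)/\gamma.\tag{8}$$

Let $\bar r_t$ be the mean of $r_t$ given the earlier tasks. Then $\sum_t\bar r_t=T(\hat{\mathcal E}-\mathbb E_\Pi\mathcal E)$, so Eq. 8 proves the bound in expectation.

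For $x\le1/2$ we have $e^{-x-x^2}\le1-x$. Thus $\exp\sum_{s\le t}(\eta\bar r_s-\eta r_s-\eta^2r_s^2)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t\bar r_t\le\sum_t(r_t+\eta r_t^2)+\log(1/\delta)/\eta.$$

Combine this with Eq. 8. The infimum in the theorem is deterministic, so we may pass to it along a minimizing sequence. $\square$

Taking $k=2$ gives the rate $1/T$ with leading constant one, using two runs of inference on the new task. When $\lambda$ is proportional to $n$, increasing $k$ reduces the divergence term as far as order $1/(nT)$.

**Small candidate sets.** Suppose $\Lambda$ is uniform on $M\le k$ candidates. We can then use all of them, with weights $\Pi_t$, instead of sampling. The normalizing constants in Eq. 6 equal 1 for $\gamma=\lambda$. The same proof gives the usual progressive-mixture rate [6]:

$$\mathbb E\hat{\mathcal E}\le\min_j\mathcal E(\pi_j)+\frac{2\log M}{\lambda T}.\tag{9}$$

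### 3.3 Bernstein's Condition and Convexity

We next determine when the latent state can be dispensed with. Let $\Theta$ be a compact metric space with a probability measure $\nu$ of full support. Call $\mathcal F$ *regular* if it is a set of strictly positive $\nu$-densities that is compact in $C(\Theta)$. Its closed convex hull $K$ is also compact, and the members of $K$ are uniformly bounded above and away from zero.

The *meta-level Bernstein condition* with constant $C$ requires, for a minimizer $\pi^*$ of $\mathcal E$ on $K$, that

$$\mathbb E(F_\pi-F_{\pi^*})^2\le C\,\mathbb E(F_\pi-F_{\pi^*})\qquad\text{for all }\pi\in K.$$

**Theorem 3** (Convexity Dichotomy). *Consider variational inference over a regular family $\mathcal F$.*

*(a) If $\mathcal F$ is convex, the condition holds with $C=3$ for every $\lambda$ and every environment. Given $M$ candidates in $K$, one can learn a prior whose expected excess over the best candidate is at most $2\log M/(\lambda T)$.*

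*(b) If $\mathcal F$ is not convex, then for every sufficiently large $\lambda$ there is an environment in which the condition fails for all $C$. Moreover, there is $c=c(\mathcal F,\lambda)>0$ such that, for each $T$, there are two environments in one of which any given meta-learner has*

$$\mathbb E\,\mathcal E(\hat\pi)-\inf_\pi\mathcal E(\pi)\ge c/\sqrt T.$$

*The learner may output any prior. Both environments have an optimal prior in $K$, so the lower bound already applies to $M=2$ candidates.*

*Proof.* (a) Here $K=\mathcal F$, and the posterior of Definition 1 belongs to $\mathcal F$. Eq. 5 gives $F_{\bar\pi}\le F^{\rm ho}$, so the rate follows from Eq. 9.

Now let $X=F_\pi-F_{\pi^*}$, and apply the same inequality to $\bar\pi=(1-s)\pi^*+s\pi$. Optimality of $\pi^*$ implies $\mathbb E\log(1-s+se^{-\lambda X})\le0$. Differentiating at $s=0$ gives $\mathbb Ee^{-\lambda X}\le1$, and Lemma 1 applies with $x_0=1$.

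(b) We use tasks concentrated on a single example $z\in C(\Theta)$, and identify such a task with $z$. Write $\langle f,g\rangle=\int fg\,d\nu$ and

$$A(u)=\operatorname*{argmin}_{\rho\in\mathcal F}\langle\rho,u+\log\rho\rangle.$$

For $\pi\in K$, the optimal posteriors on task $z$ form the set $A(\lambda z-\log\pi)$. We use Schauder's theorem twice: a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.

*Step 1: some $A(u_0)$ contains two points.* This step adapts the fixed-point argument for Chebyshev sets [21]; see [4] for Bregman distances in finite dimensions.

Suppose $A$ is single-valued. By compactness it is then continuous. Fix $x\in K$ and $N>0$. The map $y\mapsto A(N(y-x))$ has a fixed point $y$, which lies in $\mathcal F$. Optimality of $y$ gives

$$\langle y-\rho,y-x\rangle\le C_0/N\qquad(\rho\in\mathcal F),$$

where $C_0$ bounds the oscillation of $\langle\rho,\log\rho\rangle$ on $\mathcal F$. The left side is affine and continuous in $\rho$, so the inequality also holds at $\rho=x$. Thus $\|y-x\|_2^2\le C_0/N$. Letting $N\to\infty$ and using compactness gives $x\in\mathcal F$. Hence $K=\mathcal F$, a contradiction.

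*Step 2: an optimal prior has unique posteriors.* Let an environment put masses $q_i>0$ on countably many tasks $z_i$. For any $\rho_i\in\mathcal F$, the mean $\bar\rho=\sum_iq_i\rho_i$ lies in $K$. Every prior $\pi$ satisfies

$$\sum_iq_i\mathrm{KL}(\rho_i,\pi)=\sum_iq_i\mathrm{KL}(\rho_i,\bar\rho)+\mathrm{KL}(\bar\rho,\pi).$$

The infimum of $\mathcal E$ over all priors therefore equals its infimum over $K$, which is attained by continuity. At a minimizer $\pi\in K$, the same identity forces

$$\pi=\sum_iq_i\rho_i\quad\text{for every choice of }\rho_i\in A(\lambda z_i-\log\pi).\tag{10}$$

In particular, each of these sets is a singleton.

*Step 3: some environment has two optimal priors.* Let $U=\{z\in C(\Theta):0<z<1/2\}$. Let $Q_0$ be concentrated on a countable dense subset of $U$, with positive mass at each of its points. For $y\in K$, set

$$z_y=\frac14+\frac{u_0+\log y}\lambda,\qquad Q_y=\frac{Q_0+\delta_{z_y}}2.$$

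For all sufficiently large $\lambda$, every $z_y$ lies in $U$, and $F_\pi\le1$ on $U$ for every $\pi\in K$.

Suppose each $Q_y$ had a unique optimal prior $\pi(y)\in K$. The objective is jointly continuous on $K\times K$, so $y\mapsto\pi(y)$ would be continuous and would have a fixed point. At that point,

$$A(\lambda z_y-\log\pi(y))=A(u_0+\lambda/4)=A(u_0)$$

is not a singleton, contradicting Step 2. Hence some $Q=Q_y$ has distinct optimal priors $\pi_1,\pi_2\in K$.

*Step 4: these priors have different values.* Let $h=F_{\pi_1}-F_{\pi_2}$, so that $|h|\le1$ and $\mathbb E_Qh=0$. Suppose $h=0$ almost surely. By density and continuity, $h$ vanishes on the open set $U$.

At each atom $z_i$, the optimal posterior $\rho_i^j$ for $\pi_j$ is unique. By the envelope theorem, the derivative of $F_{\pi_j}$ at $z_i$ in any direction $w\in C(\Theta)$ is $\langle\rho_i^j,w\rangle$. Thus $\rho_i^1=\rho_i^2$ for all $i$, and Eq. 10 gives $\pi_1=\pi_2$, a contradiction.

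We conclude that $v=\mathbb E_Qh^2>0$. Whichever minimizer $\pi^*$ is chosen, one of the differences $F_{\pi_j}-F_{\pi^*}$ has zero mean and positive second moment. Bernstein's condition therefore fails. Finally, in the notation of Lemma 2,

$$\mathcal E_+(\pi_2)+\mathcal E_-(\pi_1)=2\inf\mathcal E-\epsilon v.$$

That lemma gives the lower bound with $c=v/12$. By Step 2, both $Q_\pm$ have optimal priors in $K$. $\square$

## 4 Results for Specific Model Classes

### 4.1 Gaussian Posteriors

Gaussian families on $\mathbb R^d$ are not regular in the sense above. For them we give an explicit obstruction, valid at every $\lambda\ge1$.

**Proposition 1** (Gaussian Separation). *Let $\mathcal F$ consist of the Gaussians on $\mathbb R^d$, with either full or diagonal covariances. For each $T$ there are two environments such that every meta-learner, whatever prior it outputs, has expected excess objective at least $1/(48\lambda\sqrt T)$ in one of them. A learned two-state program has expected excess at most $2/(\lambda T)$ in both, against the same benchmark.*

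*Proof.* For $\sigma=\pm1$, let $I_\sigma=\{\theta:\sigma\theta_1\in[1,2]\}$. Let $z_\sigma$ equal $0$ on $I_\sigma$, $1/(4\lambda)$ on $I_{-\sigma}$, and $1$ elsewhere. We claim that every prior satisfies

$$\lambda F_\pi(z_+)+\lambda F_\pi(z_-)\ge1/4.\tag{11}$$

Take Gaussian posteriors $\rho_\pm$ for the two tasks, and let $o_\sigma$ be the mass of $\rho_\sigma$ outside $I_+\cup I_-$. Unimodality of the first marginal gives $\min\{\rho_\sigma(I_+),\rho_\sigma(I_-)\}\le o_\sigma/2$.

If $\rho_\sigma(I_\sigma)\le o_\sigma/2$ for some $\sigma$, then

$$\lambda\mathbb E_{\rho_\sigma}z_\sigma\ge(1-3o_\sigma/2)/4+o_\sigma\ge1/4.$$

Otherwise $\rho_\sigma(I_{-\sigma})\le o_\sigma/2$ for both signs, and so $\mathrm{TV}(\rho_+,\rho_-)\ge1-o_+-o_-$. If $o_++o_-\ge1/4$, the losses again suffice. If not, Pinsker's inequality and the triangle inequality give

$$\mathrm{KL}(\rho_+,\pi)+\mathrm{KL}(\rho_-,\pi)\ge\mathrm{TV}(\rho_+,\rho_-)^2\ge9/16.$$

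This proves Eq. 11.

Let $Q$ be uniform on $z_\pm$, and take $h=\sigma$ in Lemma 2. Eq. 11 gives $\mathcal E\ge1/(8\lambda)$ and $\mathcal E_\pm\ge(1-\epsilon)/(8\lambda)$. The latter value is approached by a narrow Gaussian prior centred in $I_\pm$. Lemma 2 thus applies with $v=1/(4\lambda)$. For the upper bound, apply Eq. 9 to two sufficiently narrow Gaussians. $\square$

### 4.2 The Size of the Latent Space

We first show that the dependence on $k$ and $\lambda$ in Theorem 2 cannot be improved.

**Theorem 4** (Optimal Rate with $k$ States). *Let $k\ge2$ and $M\ge2k$. Consider meta-learners that output a mixture of at most $k$ of $M$ candidate priors. In the worst case over candidates, their minimax expected excess over the best candidate is, up to universal constants,*

$$\min\Big\{1,\frac{\log M}{T\min\{\lambda,\log k\}}\Big\}.$$

*The lower bound holds even if the exact Gibbs posterior is used on the new task.*

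*Proof.* The upper bound is Theorem 2 with uniform $\Lambda$.

For the lower bound, let $m=\min\{2k,\lceil e^\lambda\rceil\}$ and $d=\lfloor\log M/\log m\rfloor$. Then $d\ge\log M/(4\min\{\lambda,\log k\})$. Take the point masses on $\Theta=\{1,\dots,m\}^d$ as candidates, with repetitions if needed, and draw $\theta^*$ uniformly. For each $i\le d$, the task $z_i(\theta)=\mathbf 1\{\theta_i\ne\theta_i^*\}$ has probability $w=\min\{1/(2T),1/d\}$. The remaining probability goes to the zero loss. The best candidate has objective zero.

Task $i$ is unobserved with probability at least $1/2$. On this event, $\theta_i^*$ is uniform and independent of the output $\hat\pi$. Put $p=\hat\pi(\theta_i=\theta_i^*)$. By Eq. 1,

$$F_{\hat\pi}(z_i)\ge-\lambda^{-1}\log\big(p+(1-p)e^{-\lambda}\big).$$

If $m=2k$, then $p=0$ with probability at least $1/2$, so the right side has mean at least $1/2$. Otherwise $\mathbb Ep\le e^{-\lambda}$, and Jensen's inequality gives mean at least $1-(\log2)/\lambda\ge0.3$. The expected excess is therefore at least $0.15\,dw$, as required. $\square$

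The benchmark may itself be a $k$-state program. Theorem 2 matches it by adding one latent bit, which doubles the number of states. No smaller enlargement gives the same rate.

To state this, fix $M$ candidates and write $\mathcal E(p)$ for the mean of Eq. 4 with weights $p$ on them. A learner outputs weights with at most $k'$ nonzero entries, and is compared with the best weights having at most $k$. Let $\mathcal R_T(k,k')$ be its minimax expected excess, in the worst case over candidates and inference programs.

**Theorem 5** (One Latent Bit is Necessary). *Fix $\lambda$, $k\ge1$ and $M\ge2k$. With constants depending only on these parameters,*

$$\mathcal R_T(k,k)\asymp T^{-1/2},\qquad\mathcal R_T(k,k')\asymp T^{-2/3}\quad(k<k'<2k),$$

$$T^{-1}\lesssim\mathcal R_T(k,k')\lesssim T^{-1}\log(2T)\quad(k'\ge2k).$$

*Proof.* The upper bounds are in Appendix C. The lower bound $T^{-1}$ follows from the preceding construction with $m=2$ and $d=1$, using Jensen's inequality and $\mathbb Ep=1/2$.

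For the other lower bounds, take the point masses on $\Theta=\{\pm1\}\times\{1,\dots,k\}$ as candidates, again with repetitions if needed. They form two blocks of size $k$. Under $Q$, draw independent uniform signs $\sigma$ and $x_{s,i}$, and let $\bar x_s$ be the mean of block $s$. With $c=1/9$ and $\zeta\in(0,1]$, define the task $z$ by

$$e^{-\lambda z(s,i)}=\tfrac34(1+u_{s,i}),\qquad u_{s,i}=c(x_{s,i}-\bar x_s+\zeta s\sigma).$$

Since $|u_{s,i}|\le1/3$, this loss lies in $[0,1]$.

For weights $p$, write $u_p=\sum p_{s,i}u_{s,i}$, $P_s=\sum_ip_{s,i}$ and $\beta=P_+-P_-$. Then

$$\mathbb E_Qu_p^2=c^2(V+\zeta^2\beta^2),\qquad V=\sum_{s,i}(p_{s,i}-P_s/k)^2.$$

Take $h=\sigma$ in Lemma 2. Up to an additive constant, $\lambda\mathcal E_\pm(p)=J(p)\mp\epsilon g(p)$, where

$$J(p)=-\mathbb E_Q\log(1+u_p),\qquad g(p)=\mathbb E_Q[\sigma\log(1+u_p)].$$

Let $\omega(t)=-\frac12\log(1-t)$. Symmetry of $u_p$ and Jensen's inequality give

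$$J(p)=\mathbb E_Q\omega(u_p^2)\ge\omega\big(c^2(V+\zeta^2\beta^2)\big).$$

The uniform weights $p^\pm$ on the two blocks satisfy $J(p^\pm)=\omega(c^2\zeta^2)$ and $\pm g(p^\pm)\ge c\zeta$. Every $p$ satisfies $|g(p)|\le3c\zeta/2$, because $1+u_p\ge2/3$. By the total variation bound in Lemma 2, the means of $g(\hat p)$ under $Q_\pm$ differ by at most $3c\zeta/2$.

Suppose $J(p)\ge J(p^+)-\Delta$ for every permitted output $p$. Compare the output with $p^\pm$ under $Q_\pm$, and average over the sign. This gives

$$\lambda\,\mathcal R_T(k,k')\ge\epsilon c\zeta-\tfrac34\epsilon c\zeta-\Delta=\tfrac14\epsilon c\zeta-\Delta.\tag{12}$$

*The case $k'=k$.* Choose $\zeta=1/(2k)$. If $p$ uses one block, then $\beta^2=1$. If it uses both, each block contains a zero weight, so $V\ge\max_s(P_s/k)^2\ge\zeta^2$. We may therefore take $\Delta=0$, and Eq. 12 has order $T^{-1/2}$.

*The case $k<k'<2k$.* Some weight is zero, so $V\ge(1-|\beta|)^2/(4k^2)$. Minimizing over $\beta$ gives

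$$V+\zeta^2\beta^2\ge\frac{\zeta^2}{1+4k^2\zeta^2}\ge\zeta^2-4k^2\zeta^4.$$

Since $\omega'\le1$ on $[0,1/2]$, we may take $\Delta=4c^2k^2\zeta^4$. Choosing $\zeta^3=\epsilon/(32ck^2)$ makes the right side of Eq. 12 equal to $\epsilon c\zeta/8$. This has order $T^{-2/3}$. $\square$

## 5 Discussion

The question of [18] has a two-part answer. Their constant-factor guarantee extends to every variational family. The Bernstein condition behind it extends, among regular families, exactly to the convex ones, and only these families can always approach their own optimal bound faster than $1/\sqrt T$. Composing inference programs with their bounds, as proposed in [22], restores the sharp rate for all families at the cost of one latent bit.

These results have some limits. The lower bounds concern the PAC-Bayes objective, to which the meta-level Bernstein condition refers. They do not assert that the test risk has the same rates. Theorem 3 assumes regularity, and its negative part requires large $\lambda$, although Proposition 1 needs neither. A logarithmic factor remains in the last case of Theorem 5. Finally, Theorem 2 controls the number of inference runs on a new task, but we do not address the cost of sampling from its hyper-posteriors during training.

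## Appendices

### A Elementary Inequalities

*Proof of Eq. 2.* In the first regime this is Hoeffding's lemma. In the second, set $\alpha=\lambda/n\le1$ and $Y=z(\theta)-z(\theta_P)$. Then

$$\mathbb Ee^{-\alpha Y}\le1-\alpha\mathbb EY+\alpha^2\kappa\,\mathbb EY\le e^{-\alpha\mathbb EY/2}.$$

Multiply over the $n$ examples. $\square$

*Proof of Lemma 1.* The function $(e^{-y}-1+y)/y^2$ decreases on $\mathbb R$, and is at least $1/(2+y)$ for $y>0$. Hence

$$e^{-\lambda X}-1+\lambda X\ge\frac{\lambda^2X^2}{2+\lambda x_0}.$$

Take expectations. $\square$

*Proof of Lemma 2.* We have $\chi^2(Q_\pm^T,Q^T)\le(1+\epsilon^2)^T-1\le e^{1/9}-1<1/4$. Thus each $Q_\pm^T$ is within total variation $1/4$ of $Q^T$. The first claim follows by the triangle inequality and data processing.

The excesses $e_\pm=\mathcal E_\pm-\inf\mathcal E_\pm$ are nonnegative. Since $\mathcal E_++\mathcal E_-=2\mathcal E$, they satisfy $e_++e_-\ge\epsilon v$ at every prior. Integrating over the common part of the two output laws gives $\mathbb E_+e_++\mathbb E_-e_-\ge\epsilon v/2$. One of the two terms is therefore at least $v/(12\sqrt T)$. $\square$

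### B The Multi-sample Inequality

*Proof of Eq. 7.* Let $s=4\gamma$, so that $s\le\lambda$ and $e^{3s}\le\sqrt k\le3k/4$. Write $v=\operatorname{Var}X$ and $\psi(t)=\log\mathbb Ee^{-tX}$.

By the power-mean inequality, replacing $\lambda$ with $s$ can only increase the left side of Eq. 7. The average of the $e^{-sX_j}$ lies in $[e^{-s},1]$ and has variance at most $s^2v/k$. Expanding $-\log$ about its mean bounds the left side by

$$-\frac{\psi(s)}s+\frac{se^{2s}v}{2k}.$$

For $t\in[0,s]$, the tilted density $e^{-tX}/\mathbb Ee^{-tX}$ is at least $e^{-s}$. Since $\psi''(t)$ is the tilted variance, $\psi''(t)\ge e^{-s}v$. Thus $\psi(t)-e^{-s}vt^2/2$ is convex on $[0,s]$ and vanishes at zero. Comparing its chord slopes gives

$$\frac{\psi(s)}s-\frac{\psi(\gamma)}\gamma\ge\frac{(s-\gamma)e^{-s}v}2=\frac{3se^{-s}v}8\ge\frac{se^{2s}v}{2k}.$$

The left side of Eq. 7 is therefore at most $-\psi(\gamma)/\gamma$. $\square$

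### C Upper Bounds in Theorem 5

Constants in this appendix depend only on $\lambda$, $k$ and $M$. Write $f_p=\sum_jp_je^{-\lambda F_{\pi_j}}\in[e^{-\lambda},1]$, so that $\mathcal E(p)=-\lambda^{-1}\mathbb E\log f_p$.

**The case $k'\ge2k$.** Use as new candidates the $k$-state programs whose weights are multiples of $1/T$. There are at most $(M(T+1))^k$ of them. Since $\mathcal E$ is Lipschitz, one is within $O(1/T)$ of the benchmark. Apply Theorem 2 to these candidates with two states. By Eq. 4, combining two of them averages their weight vectors, which leaves at most $2k$ nonzero entries. The expected excess is $O(\log(2T)/T)$.

**A uniform deviation bound.** Let $p^\circ$ minimize $\mathcal E$ over the whole simplex, and let $f^\circ=f_{p^\circ}$. Put $D(p)=\mathcal E(p)-\mathcal E(p^\circ)$, with empirical version $\hat D$. The second derivative of $-\log$ is at least 1 on $(0,1]$, so first-order optimality gives

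$$D(p)\ge\|f_p-f^\circ\|_2^2/(2\lambda).$$

Choose an $L^2$-orthonormal basis $\phi_1,\dots,\phi_r$, with $r\le M$, for the span of the $f_p$. Write

$$\log f_p-\log f^\circ=(f_p-f^\circ)G_p,\qquad G_p=\int_0^1\frac{ds}{f^\circ+s(f_p-f^\circ)}.$$

The function $G_p$ is bounded by $e^\lambda$, and is $e^{2\lambda}$-Lipschitz in $p$ for the $\ell_1$ norm. Each class $\{\phi_iG_p\}_p$ therefore has envelope $e^\lambda|\phi_i|$. In every $L^2$ norm, its covering number at radius $\eta\le1$ times the norm of the envelope is at most $(C/\eta)^M$.

By [19, Theorem 2.14.1], the $L^2$ norm of the supremum of a normalized empirical process is at most a universal constant times its uniform entropy integral times the $L^2$ norm of its envelope. Apply this to each class, expand $f_p-f^\circ$ in the basis, and use Cauchy–Schwarz. We obtain a random $\xi\ge0$ with $\mathbb E\xi^2\le C/T$ such that

$$|\hat D(p)-D(p)|\le\xi\sqrt{D(p)}\qquad\text{for all }p.$$

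Suppose $\hat p$ minimizes the empirical objective over a set containing $p'$. Then $D(\hat p)-D(p')\le\xi(\sqrt{D(\hat p)}+\sqrt{D(p')})$, and hence

$$D(\hat p)\le\big(\sqrt{D(p')}+\xi\big)^2.\tag{13}$$

**The case $k'=k$.** Let $p^*$ be the best $k$-sparse vector, and $D^*=D(p^*)\le1$. Minimize the empirical objective over $k$-sparse vectors. Eq. 13 with $p'=p^*$ gives expected excess $O(T^{-1/2})$.

**The case $k<k'<2k$.** We use the greedy step of [12]. By convexity, the derivative of $\mathcal E$ at $p^*$ towards some vertex of the simplex is at most $-D^*$. The second derivative along that segment is at most $H=e^{2\lambda}/\lambda\ge1$. A step of length $D^*/H$ thus gives a $(k+1)$-sparse vector $p'$ with

$$D(p')\le D^*-(D^*)^2/(2H).$$

Minimize the empirical objective over $(k+1)$-sparse vectors. Eq. 13 gives

$$D(\hat p)-D^*\le2\xi\sqrt{D^*}-\frac{(D^*)^2}{2H}+\xi^2\le C\xi^{4/3}+\xi^2.$$

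The right side has expectation $O(T^{-2/3})$. $\square$
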